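\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title[Interaction Order Estimation in Spin Glasses]{Interaction Order Estimation in Spin Glasses with Unobserved Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many samples are needed to find the interaction order $p\ge 3$ of an Ising $p$-spin glass on $N$ spins whose Gaussian couplings are not observed. The answer jumps at the critical inverse temperature $\beta_c(p)$. For every $\beta<\beta_c(p)$, consistent estimation of $p$ requires $n\gg N^{p/2-1}$ samples, even if $\beta$ is known. This many samples suffice to estimate $(\beta,p)$ jointly, and we find the limiting likelihood ratio on the threshold scale. For every $\beta>\beta_c(p)$, the pair $(\beta,p)$ can be estimated to any prescribed accuracy from a bounded number of spins in a bounded number of samples, however large $N$ is. The latter result needs no perturbation of the Hamiltonian and no assumption on the pattern of replica symmetry breaking.
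\end{abstract}

\maketitle

\section{Introduction}

Tensor Ising models describe binary variables that interact in groups of size $p$. They are basic models of glassy matter \cite{derrida,gardner}, and are used in statistics to represent group effects in dependent data \cite{msb}. The model on $N$ spins has mass function
\begin{equation}\label{model}
G(\bm x):=\frac{e^{H(\bm x)}}{\sum_{\bm y}e^{H(\bm y)}},\qquad H(\bm x):=\sqrt{\lambda}\sum_{S\subseteq[N],\,|S|=p}J_Sx_S,\qquad \bm x\in\{-1,1\}^N,
\end{equation}
where $x_S:=\prod_{i\in S}x_i$, $M:=\binom Np$ and $\lambda:=\beta^2N/M$. Here $\bm J=(J_S)$ is the \emph{interaction tensor}, $\beta>0$ is the \emph{inverse temperature}, and $p$ is the \emph{interaction order}.

When $p$ and $\bm J$ are given, much is known about estimating $\beta$ from one sample \cite{chatterjee,bm,msb}, also jointly with an external field \cite{gm,csw,msw}. The problem of estimating $p$ was raised by Mukherjee \cite{source}, who studied the constant (Curie--Weiss) tensor and its dense Erd\H{o}s--R\'enyi version. He showed that one sample cannot determine $p$ if $\beta$ is unknown, and pointed to general tensors as the hard case. For a general tensor, the question is of interest when the tensor is hidden, because a visible tensor displays its own order. One could then try to learn $\bm J$ itself, as in \cite{gaitonde,ck}. But a sample contains only $N$ bits, so learning $M$ independent couplings to constant relative accuracy takes at least of order $N^{p-1}$ samples.

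In this paper, the $J_S$ are independent standard Gaussians, so that \eqref{model} is the $p$-spin glass, and $p\ge3$. The tensor is drawn once and is never revealed. We observe $\bm X^1,\dots,\bm X^n$, which are i.i.d.\ from $G$ given $\bm J$. Each $\bm X^a$ by itself is exactly uniform, so all the information lies in the dependence between samples. Define
\[
F(\beta,p):=\lim_{N\to\infty}\frac1N\e\log\Big(2^{-N}\sum_{\bm x}e^{H(\bm x)}\Big),\qquad \beta_c(p):=\sup\{\beta:F(\beta,p)=\beta^2/2\}.
\]
Then $F=\beta^2/2$ exactly when $\beta\le\beta_c(p)$. Also, $0<\beta_c(p)\le\sqrt{2\log 2}$, and $\beta_c(p)\to\sqrt{2\log2}$ as $p\to\infty$ \cite{tal00,chen}. We write
\[
\Theta_-:=\{(\beta,p):0<\beta<\beta_c(p)\},\qquad \Theta_+:=\{(\beta,p):\beta>\beta_c(p)\}.
\]

On $\Theta_-$, we show that the threshold sample size is $N^{p/2-1}$. Up to this scale, the data are contiguous to independent coin tosses (Theorem \ref{thm:lower}). Beyond it, an explicit estimator is consistent for $(\beta,p)$ (Theorem \ref{thm:upper}). The likelihood contains the $n$-th power of a random normalizing constant, which is hard to control when $n$ grows polynomially. We avoid it by a mutual information inequality that turns out to be sharp to additive order $o(1)$.

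On $\Theta_+$, the required amount of data does not grow with $N$ at all (Theorem \ref{thm:low}). The proof recovers the local fields of the pure states from the spins, and reads the covariance of the Hamiltonian from the Gaussian tails of these fields. If the samples show two nonzero overlaps of different sizes, this determines $p$. If they do not, we prove that the Parisi measure has exactly two atoms, and its optimality gives a formula for $p$.

The closest earlier results concern the forward problem of describing $G$ from $(\beta,p)$. Chen \cite{chen} proved overlap concentration throughout $\Theta_-$. At low temperature, the law of the local fields was predicted in the physics literature \cite{sd}, and spin distributions were described rigorously for generic mixed models in \cite{panbook,aj}. Aronow and Lopatto \cite{al} recently proved that the law of the absolute overlap converges to the Parisi measure in even models. Pure models are not generic and our $p$ may be odd, so we prove the forward statement that we need (Proposition \ref{prop:field}). We know of no earlier result on the sample complexity of the inverse problem.

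Throughout, $\p=\p_{\beta,p}$ and $\e$ refer to the joint law of $\bm J$ and the samples, and $\langle\cdot\rangle$ is the average over samples given $\bm J$. The overlaps are $R_{ab}:=\bm X^a\cdot\bm X^b/N$. Positive constants $C,c$ do not depend on $N$.

\section{Impossibility of Estimating $p$ from Few Samples when $\beta<\beta_c(p)$}

Let $K_k(\bm x,\bm y):=\sum_{|S|=k}x_Sy_S$ and $K_k^{ab}:=K_k(\bm X^a,\bm X^b)$. The recursion $(k+1)K_{k+1}=(\bm x\cdot\bm y)K_k-(N-k+1)K_{k-1}$ shows that, for fixed $k$,
\begin{equation}\label{kraw}
k!\,K_k^{12}=(NR_{12})^k+O(N^{k-1}),\qquad |K_k^{12}|\le CN^{k/2}\big(1+\sqrt N|R_{12}|\big)^k.
\end{equation}
Let $\p^{(n)}_{\beta,p}$ be the law of $(\bm X^1,\dots,\bm X^n)$, and let $\Q$ be the uniform law on $\{-1,1\}^{nN}$.

\begin{theorem}\label{thm:lower}
Let $(\beta,p)\in\Theta_-$ and $n/N^{p/2-1}\to c_0\in[0,\infty)$. Put $\tau:=c_0\beta^2\sqrt{p!/2}$ and $V:=\lambda\sum_{a<b\le n}K_p^{ab}$. Then, under $\Q$,
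\[
\log\frac{d\p^{(n)}_{\beta,p}}{d\Q}=V-\frac{\tau^2}{2}+o_P(1),\qquad V\Rightarrow\mathcal N(0,\tau^2).
\]
Consequently, if $(\beta',p')\in\Theta_-$ and $p'>p$, no estimator of the order is consistent at both $(\beta,p)$ and $(\beta',p')$ unless $n/N^{p/2-1}\to\infty$. This includes the case $\beta'=\beta$.
\end{theorem}

We need one fact about the high temperature phase.

\begin{prop}\label{prop:overlap}
For $\bar\beta<\beta_c(p)$, there are $C,c>0$ such that $\p_{\beta,p}(\sqrt N|R_{12}|>t)\le Ce^{-ct^2}$ for all $\beta\in[0,\bar\beta]$, $N\ge p$ and $t>0$.
\end{prop}

The corresponding moment bounds are due to Chen \cite{chen}, for the Hamiltonian that allows repeated indices. Appendix \ref{app:overlap} gives a short proof for \eqref{model}. We use it to study
\[
U_k:=\binom n2^{-1}\sum_{a<b\le n}K_k^{ab},\qquad W_k:=\langle K_k^{12}\rangle=\sum_{|S|=k}\langle x_S\rangle^2,\qquad L_k:=\big\langle (K_k^{12})^2\big\rangle^{1/2}.
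\]
Expansions of the following type are standard \cite{talbook}; see \cite{sz} for related estimates up to $\beta_c(p)$.

\begin{lemma}\label{lem:moments}
For $1\le k\le p$, uniformly in $\beta\le\bar\beta<\beta_c(p)$,
\[
\e W_k=\beta^2N\one_{k=p}+O(N^{2-p+k/2}),\qquad \e W_p^2=O(N^2),\qquad \e L_k^2=O(N^k).
\]
Moreover, $\operatorname{Var}(U_k\mid\bm J)\le 4W_kL_k/n+4L_k^2/n^2$.
\end{lemma}

\begin{proof}
By \eqref{kraw} and Proposition \ref{prop:overlap}, all moments of $N^{-k/2}K_k^{12}$ are bounded. This gives the bound on $L_k$. If $f$ is a function of $r$ samples, Gaussian integration by parts gives
\[
\frac{d}{d\lambda}\e f=\e[f\Delta_r],\qquad \Delta_r:=\sum_{a<b\le r}K_p^{ab}-r\sum_{a\le r}K_p^{a,r+1}+\binom{r+1}{2}K_p^{r+1,r+2}.
\]
The second derivative is $\e[f\Delta_r\Delta_{r+2}]$. Writing $\e_0$ for expectation at $\lambda=0$, we obtain
\[
\e f=\e_0f+\lambda\e_0[f\Delta_r]+O\Big(\lambda^2N^p\sup_{\beta\le\bar\beta}(\e f^2)^{1/2}\Big).
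\]
Under $\e_0$, a product of kernels has mean zero if some sample occurs in exactly one factor, and $\e_0K_k^{12}K_p^{12}=M\one_{k=p}$. Since $\lambda=O(N^{1-p})$, the choices $f=K_k^{12}$ and $f=K_p^{12}K_p^{34}$ give the first two claims. The last claim follows from the variance formula for $U$-statistics and the Cauchy--Schwarz bound
\[
\langle K_k^{12}K_k^{13}\rangle=\sum_{S,S'}\langle x_S\rangle\langle x_{S'}\rangle\langle x_Sx_{S'}\rangle\le W_kL_k.\qedhere
\]
\end{proof}

The main step towards Theorem \ref{thm:lower} is an entropy bound with the exact constant.

\begin{lemma}\label{lem:kl}
In the setting of Theorem \ref{thm:lower}, $\KL(\p^{(n)}_{\beta,p}\,\|\,\Q)\le\tau^2/2+o(1)$.
\end{lemma}

\begin{proof}
Let $I$ be the mutual information between $\bm J$ and the $n$ samples. The chain rule gives
\begin{equation}\label{chain}
\KL(\p^{(n)}_{\beta,p}\,\|\,\Q)=n\,\e\,\KL(G\,\|\,\mathrm{uniform})-I.
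\end{equation}
Put $\rho=\rho(\lambda):=\e\langle x_S\rangle^2=\e W_p/M$. By Lemma \ref{lem:moments}, $\rho(\lambda')=\lambda'+o(\lambda)$ uniformly for $\lambda'\le\lambda$. Integration by parts gives
\[
\e\,\KL(G\,\|\,\mathrm{uniform})=\lambda M(1-\rho)-\frac M2\int_0^\lambda(1-\rho(\lambda'))\,d\lambda'=\frac{\lambda M}{2}+O(\lambda^2M).
\]
It also gives $\e[J_SX_S^a]=\sqrt\lambda(1-\rho)$. Hence the best linear predictor of $J_S$ from $\sum_aX_S^a$ has mean squared error $1-y$, where
\[
y=\frac{n\lambda(1-\rho)^2}{1+(n-1)\rho}\ge n\lambda\big(1-(n+1)\rho\big).
\]
The $J_S$ are independent, and the Gaussian law maximizes entropy for a given variance. Therefore $I\ge-\frac M2\log(1-y)\ge\frac M2(y+y^2/2)$. Since $n\lambda\to0$, $n\lambda^2M\to0$ and $n^2\lambda^2M\to2\tau^2$, this yields
\[
I\ge\frac{n\lambda M}{2}-\frac{n^2\lambda^2M}{4}-o(1).
\]
Substituting in \eqref{chain} proves the lemma.
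\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $c_0=0$, the expansion follows from Lemma \ref{lem:kl}, Pinsker's inequality and $\e_\Q V^2\to0$. Suppose that $c_0>0$.

Hall's theorem \cite{hall} states that a degenerate $U$-statistic with kernel $K$ is asymptotically normal if $\e\widetilde K^2+n^{-1}\e K^4=o((\e K^2)^2)$, where $\widetilde K(\bm x,\bm y):=\e K(\bm x,\bm X)K(\bm y,\bm X)$. Under $\Q$, we have $\widetilde K_p=K_p$, $\e K_p^2=M$ and $\e K_p^4=O(M^2)$. Thus $V\Rightarrow\mathcal N(0,\tau^2)$ under $\Q$.

Under $\p$, Lemma \ref{lem:moments} gives $\e V\to\tau^2$ and $\e U_p^2=O(N^2)$. As $\lambda\binom n2=O(1/N)$, we get $\e V^2=O(1)$. For $A>0$, let $V_A:=\min(V,A)$, and let $\Q_A$ have density $e^{V_A}/\e_\Q e^{V_A}$ with respect to $\Q$. Then
\begin{align*}
\KL(\p^{(n)}_{\beta,p}\,\|\,\Q_A)&=\KL(\p^{(n)}_{\beta,p}\,\|\,\Q)-\e V_A+\log\e_\Q e^{V_A}\\
&\le\frac{\tau^2}{2}-\Big(\tau^2-\frac CA\Big)+\frac{\tau^2}{2}+o(1)=\frac CA+o(1).
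\end{align*}
Apply Pinsker's inequality, and let $N\to\infty$ and then $A\to\infty$. We obtain $d\p^{(n)}_{\beta,p}/d\Q-e^{V-\tau^2/2}\to0$ in $\Q$-probability, which is the expansion.

By Le Cam's first lemma, $\p^{(n)}_{\beta,p}$ and $\Q$ are mutually contiguous. Along any subsequence where $n/N^{p/2-1}$ has a finite limit, this applies to both $(\beta,p)$ and $(\beta',p')$. An estimator consistent at both would then equal both $p$ and $p'$ with $\Q$-probability tending to one, which is impossible.
\end{proof}

\begin{remark}
In this setting, $\p^{(n)}_{\beta',p'}$ is within $o(1)$ of $\Q$ in total variation. So the smallest sum of the two error probabilities for testing $(\beta,p)$ against $(\beta',p')$ converges to $2\p(\mathcal N(0,1)>\tau/2)$.
\end{remark}

\section{Joint Estimation of $(\beta,p)$ when $\beta<\beta_c(p)$}

Lemma \ref{lem:moments} suggests looking for the first $k$ at which $U_k$ is of order $N$. Define
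\begin{equation}\label{est}
\hat p:=\min\{3\le k\le N:U_k\ge N^{3/4}\},\qquad \hat\beta:=\sqrt{U_{\hat p}/N},
\end{equation}
with an arbitrary value if there is no such $k$. This estimator needs no prior bound on $p$, and is computed from the overlaps in $O(n^2N)$ arithmetic operations.

\begin{theorem}\label{thm:upper}
If $(\beta,p)\in\Theta_-$ and $n/N^{p/2-1}\to\infty$, then $\p_{\beta,p}(\hat p=p)\to1$ and $\hat\beta\to\beta$ in probability.
\end{theorem}

\begin{proof}
For $k<p$, Lemma \ref{lem:moments} gives $W_k=O_P(1)$ and $L_k/n=o_P(\sqrt N)$, so $U_k=o_P(\sqrt N)$. For $k=p$, it gives $W_p=O_P(N)$ and $L_p/n=o_P(N)$, so $U_p=W_p+o_P(N)$. Finally,
\[
\e\sum_{|S|=p}\big(\langle x_S\rangle-\sqrt\lambda J_S\big)^2=\e W_p-2\lambda(M-\e W_p)+\lambda M=o(N).
\]
Since $N^{-1}\lambda\sum_SJ_S^2\to\beta^2$ in probability, the same holds for $W_p/N$, and hence for $U_p/N$.
\end{proof}

\section{Joint Estimation of $(\beta,p)$ when $\beta>\beta_c(p)$}

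\begin{theorem}\label{thm:low}
For every compact $\mathcal K\subset\Theta_+$ and $\delta>0$, there are an integer $k$ and a function $(\hat\beta,\hat p)$ of the $k^2$ spins $(X_i^a)_{i,a\le k}$ such that
\[
\p_{\beta,p}\big(\hat p=p,\ |\hat\beta-\beta|\le\delta\big)\ge1-\delta\qquad\text{for all }(\beta,p)\in\mathcal K\text{ and all }N\ge k.
\]
Neither $k$ nor the function depends on $N$.
\end{theorem}

We first recall the Parisi formula. Put
\[
\xi(r):=\beta^2r^p,\qquad T:=\xi'(1),\qquad \vartheta(r):=r\xi'(r)-\xi(r)=(1-1/p)\,r\xi'(r).
\]
For a probability measure $\mu$ on $[0,1]$, let $\zeta(s):=\mu\{r:\xi'(r)\le s\}$. Let $\Phi=\Phi_\mu$ solve
\begin{equation}\label{pde}
\partial_s\Phi+\tfrac12\big(\partial_y^2\Phi+\zeta(s)(\partial_y\Phi)^2\big)=0\quad\text{on }[0,T]\times\mathbb R,\qquad \Phi(T,y)=\log\cosh y.
\end{equation}
For a Brownian motion $B$, let $dY_s=\zeta(s)\partial_y\Phi(s,Y_s)\,ds+dB_s$ with $Y_0=0$. Let $\nu_\mu$ be the law of $Y_T$, and set
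\[
\cP(\mu):=\Phi_\mu(0,0)-\frac12\int\big(\vartheta(1)-\vartheta(r)\big)\,\mu(dr),\qquad \Gamma_\mu(r):=\e\big[\partial_y\Phi(\xi'(r),Y_{\xi'(r)})^2\big].
\]
We use the following known facts.
\begin{enumerate}
\item $F(\beta,p)=\min_\mu\cP(\mu)$ \cite{tal06,pan14}, and the minimizer $\mu_*$ is unique \cite{ac2}. As $\cP(\delta_0)=\beta^2/2$, we have $\mu_*\ne\delta_0$ on $\Theta_+$.
\item The support of $\mu_*$ contains $0$, and $\Gamma_{\mu_*}(r)=r$ on this support \cite{ac1}.
\item $|\partial_y\Phi|\le1$, It\^o's formula applies to $\Phi$, and $\partial_y\Phi(s,Y_s)$ is a martingale. The map $\mu\mapsto\Phi_\mu$ is continuous from weak to uniform convergence \cite{ac1,ac2,jt}.
\end{enumerate}
By \eqref{pde}, the Girsanov density of $Y$ is $\exp\int_0^T\zeta(s)\,d\Phi(s,B_s)$. Hence
\begin{equation}\label{fk}
\int\phi\,d\nu_\mu=\e\Big[\phi(B_T)\cosh(B_T)\exp\Big(-\int\Phi\big(\xi'(r),B_{\xi'(r)}\big)\,\mu(dr)\Big)\Big].
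\end{equation}

The proof of Theorem \ref{thm:low} rests on three propositions, which are proved in Appendices \ref{app:field}--\ref{app:cavity}. The first concerns the local fields $z_i(\bm x):=\sqrt\lambda\sum_{S\ni i}J_Sx_{S\setminus\{i\}}$.

\begin{prop}\label{prop:field}
Let $\beta_N\to\beta>0$, and let $\mu_*$ correspond to $(\beta,p)$. For every $\phi\in C_c^\infty(\mathbb R)$, $N^{-1}\sum_{i\le N}\phi(z_i(\bm X^1))\to\int\phi\,d\nu_{\mu_*}$ in $\p_{\beta_N,p}$-probability.
\end{prop}

The second says that if this field law has the one-step form, then it determines $p$. Let $\gamma_\Lambda:=\mathcal N(0,\Lambda)$, and let $\pi_{m,\Lambda}$ be the probability measure proportional to $\cosh^m(y)\,\gamma_\Lambda(dy)$.

\begin{prop}\label{prop:rigid}
Let $(\beta,p)\in\Theta_+$, $m,q\in[0,1]$, $\Lambda:=\xi'(q)$ and $\mu:=m\delta_0+(1-m)\delta_q$. Suppose that $q=\int\tanh^2d\pi_{m,\Lambda}$ and $\nu_\mu=\nu_{\mu_*}$. Then $\mu=\mu_*$, $q>0$, $0<m<1$, and
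\begin{equation}\label{formula}
\frac1p=1-\frac{2\,\KL(\pi_{m,\Lambda}\,\|\,\gamma_\Lambda)}{m^2q\Lambda}.
\end{equation}
\end{prop}

The third describes limits of the data. To obtain uniformity, we allow the parameter to be random. Let $(N_j,\theta_j)$ be random pairs with $N_j\ge j$ and $\theta_j\in\mathcal K$, and draw infinitely many samples from the corresponding model. The fields $z_i(\bm X^a)$ are tight, by \eqref{coshbound} below. So along a subsequence, the parameter, spins, fields and overlaps converge jointly in law. We call the limit
\[
\big(\theta,\ (X_i^a)_{i,a\ge1},\ (z_i^a)_{i,a\ge1},\ (R_{ab})_{a\ne b}\big)
\]
a \emph{limit array}. In it, $\xi$, $T$ and $\mu_*$ are functions of $\theta=(\beta,p)$. Exchangeability of the sites and Proposition \ref{prop:field} give, almost surely,
\begin{equation}\label{lln}
\frac1k\sum_{i\le k}X_i^aX_i^b\to R_{ab},\qquad \frac1k\sum_{i\le k}\delta_{z_i^1}\Rightarrow\nu_{\mu_*}\qquad(k\to\infty).
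\end{equation}
Here we used that Proposition \ref{prop:field} allows arbitrary sequences $\beta_N$, which makes its limit continuous and its convergence uniform on $\mathcal K$. The next statement is the usual cavity representation \cite{panbook}.

\begin{prop}\label{prop:cavity}
For each $k$, the joint law of $\theta$, $(R_{ab})$ and $(X_i^a,z_i^a)_{i\le k,a\ge1}$ in a limit array can be generated as follows.
\begin{enumerate}
\item Draw $\theta$ together with a random probability measure $\cG$ on the unit ball of a separable Hilbert space. The law of $\cG$ may depend on $k$.
\item Given these, draw independent centered Gaussian processes $g_1,\dots,g_k$ on the ball, with covariance $\xi'(h\cdot h')$.
\item Draw $h^1,h^2,\dots$ i.i.d.\ from $\cG^g(dh)\propto\prod_{i\le k}\cosh g_i(h)\,\cG(dh)$, and set $R_{ab}=h^a\cdot h^b$.
\item Draw the pairs $(X_i^a,z_i^a)\in\{-1,1\}\times\mathbb R$ independently, with laws proportional to $e^{xz}\,\mathcal N\big(g_i(h^a),\,T-\xi'(|h^a|^2)\big)(dz)$.
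\end{enumerate}
In particular, the conditional mean of $X_i^a$ is $\tanh g_i(h^a)$.
\end{prop}

Let $\cF$ be the completed $\sigma$-field generated by the spins $(X_i^a)$ of a limit array. Our aim is to show that $\theta$ is $\cF$-measurable.

\begin{lemma}\label{lem:obs}
The variables $R_{aa}:=|h^a|^2$ and $g_i^a:=g_i(h^a)$ are given by $\cF$-measurable formulas that do not depend on $k\ge i$.
\end{lemma}

\begin{proof}
The overlaps $R_{ab}$, $a\ne b$, are $\cF$-measurable by \eqref{lln}. Let $\mathsf C:=\int h\otimes h\,\cG^g(dh)$, so that $0\le\mathsf C\le\mathsf I$. For $j\ge1$, the number $h^a\cdot\mathsf C^jh^a$ is the limiting average of $R_{ab_1}R_{b_1b_2}\cdots R_{b_ja}$ over distinct indices. Almost surely $h^a\perp\ker\mathsf C$, so
\[
|h^a|^2=\lim_{j\to\infty}h^a\cdot\big(\mathsf I-(\mathsf I-\mathsf C)^j\big)h^a.
\]
Thus the norms, and with them the distances $|h^a-h^b|$, are functions of the overlaps.

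The limiting average of $X_i^b$ over those $b$ with $|h^b-h^a|<\eta$ is a ratio. Its numerator and denominator are the $\cG$-averages of $\tanh g_i\prod_l\cosh g_l$ and $\prod_l\cosh g_l$ over the ball of radius $\eta$ around $h^a$. Both processes are uniformly $L^1$-continuous in $h$. If $h^a$ were drawn from $\cG$ independently of $g$, the ratio would therefore converge in probability to $\tanh g_i(h^a)$ as $\eta\to0$. The actual law is absolutely continuous with respect to that one, so the convergence holds for it too.
\end{proof}

Hence $R_{aa}$ and $g_i^a$ are defined on the limit array for all $i$ at once. The rows $(g_i^a)_{a\ge1}$ are exchangeable given $\theta$ and the overlaps.

\begin{lemma}\label{lem:tail}
For all $a,b$, including $a=b$, the variable $\xi'(R_{ab})$ is $\cF$-measurable.
\end{lemma}

\begin{proof}
It suffices to recover $\Sigma:=(\xi'(R_{ab}))_{a,b\le2}$. Let $\bm g_i:=(g_i^1,g_i^2)$, and let $\pi$ be the limiting empirical law of $(\bm g_i)_{i\ge1}$. It is $\cF$-measurable. By de Finetti's theorem, it is the conditional law of $\bm g_1$ given $(\theta,\Sigma,\bm g_2,\bm g_3,\dots)$.

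Fix $k$ in Proposition \ref{prop:cavity}. Take as reference law the one in which $h^1,h^2$ are drawn from $\cG$ independently of $g$. The actual law of $(\theta,\cG,h^1,h^2,g)$ has density
\[
\prod_{a\le2}\prod_{i\le k}\cosh g_i(h^a)\Big/\Big(\int\prod_{i\le k}\cosh g_i\,d\cG\Big)^2.
\]
Under the reference law, given $(\theta,\cG,h^1,h^2)$, write $g_1(h)=c(h)\cdot w+g^\perp(h)$. Here $w$ is standard Gaussian in $\mathbb R^2$, $|c(h)|^2\le T$, and $g^\perp$ is independent of $w$ and vanishes at $h^1,h^2$.

Now condition, under the actual law, on $(\theta,\cG,h^1,h^2,g^\perp,g_2,\dots,g_k)$. Then $w$ has a density $f$ with respect to the standard Gaussian law $\gamma$, and $\log f$ is $4\sqrt T$-Lipschitz. For $t\in\mathbb R^2$, we have $t\cdot\bm g_1=v\cdot w$, where $|v|^2=t^\top\Sigma t\le2T|t|^2$. Since
\[
\int e^{v\cdot w}f(w)\,\gamma(dw)=e^{|v|^2/2}\int f(w+v)\,\gamma(dw),
\]
it follows that
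\[
\Big|\log\e\big[e^{t\cdot\bm g_1}\mid\theta,\Sigma,\bm g_2,\dots,\bm g_k\big]-\tfrac12t^\top\Sigma t\Big|\le6T|t|.
\]
This bound does not depend on $k$. By martingale convergence, it holds for $\log\int e^{t\cdot y}\pi(dy)$, almost surely for all rational $t$. For such $t$,
\[
t^\top\Sigma t=\lim_{l\to\infty}\frac{2}{l^2}\log\int e^{l\,t\cdot y}\,\pi(dy).\qedhere
\]
\end{proof}

Let $\cE\in\cF$ be the event that the numbers $|R_{ab}|$, $a,b\ge1$, take at most one nonzero value. Put $q:=R_{11}$ and $\Lambda:=\xi'(q)$, and let $\pi_1$ be the limiting empirical law of $(g_i^1)_{i\ge1}$.

\begin{lemma}\label{lem:onestep}
Almost surely on $\cE$, we have $q=\int\tanh^2d\pi_1$, and $\pi_1=\pi_{m,\Lambda}$ for some $m\in[0,1]$.
\end{lemma}

\begin{proof}
If $q=0$, then $\pi_1=\delta_0$ and both claims hold. Assume that $q>0$. In Proposition \ref{prop:cavity}, the points $h^a$ are dense in the support of $\cG$. So $\cE$ agrees almost surely with an event depending only on $\cG$: the nonzero support points have equal length, and any two of them are orthogonal or equal up to sign. The support is then countable, so $h^b=h^1$ for some $b\ne1$. By \eqref{lln} and the conditional independence of the spins, $q=R_{1b}=\int\tanh^2d\pi_1$.

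On $\cE$, the values of $g_i$ at support points other than $\pm h^1$ are independent of $g_i(h^1)$ under the reference law, and $|g_i(-h^1)|=|g_i(h^1)|$. Condition on $\theta,\cG,h^1,g_3,\dots,g_k$ and on these other values of $g_1,g_2$. Under the actual law, $(g_1^1,g_2^1)$ then has a density with respect to $\gamma_\Lambda^{\otimes2}$ proportional to
\[
\frac{\omega}{\omega+A},\qquad \omega:=\cosh y_1\cosh y_2,
\]
for some $A\ge0$. By averaging, its conditional density given $(\theta,q,\one_\cE,g_3^1,\dots,g_k^1)$ has the form $f_k(\omega)$, where $f_k(\omega)$ is nondecreasing and $f_k(\omega)/\omega$ is nonincreasing on $[1,\infty)$.

Normalization gives $e^{-\Lambda}\le f_k(1)\le1$. Hence the $f_k$ are $1$-Lipschitz and satisfy $e^{-\Lambda}\le f_k(\omega)\le\omega$. As $k\to\infty$, the conditional laws converge almost surely to $\pi_1\otimes\pi_1$. By the Arzel\`a--Ascoli theorem and dominated convergence, this product measure has a density $f(\omega)$ of the same kind. The product structure forces $f(\omega_1\omega_2)f(1)=f(\omega_1)f(\omega_2)$ for all $\omega_1,\omega_2\ge1$. Thus $f(\omega)=f(1)\omega^m$, and the two monotonicity properties give $0\le m\le1$.
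\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We first show that $\theta$ is $\cF$-measurable in every limit array. Outside $\cE$, choose the first indices for which $0<|R_{ab}|<|R_{a'b'}|$. Then
\[
p=1+\frac{\log|\xi'(R_{a'b'})/\xi'(R_{ab})|}{\log|R_{a'b'}/R_{ab}|},\qquad \beta^2=\frac{\xi'(R_{ab})}{pR_{ab}^{p-1}},
\]
and Lemma \ref{lem:tail} applies.

On $\cE$, Lemma \ref{lem:onestep} and part (4) of Proposition \ref{prop:cavity} show that the limiting empirical law of $(z_i^1)$ is proportional to
\[
\cosh z\int\cosh^{m-1}(y)\,\mathcal N(y,T-\Lambda)(dz)\,\gamma_\Lambda(dy).
\]
By \eqref{fk}, this is $\nu_\mu$ for $\mu=m\delta_0+(1-m)\delta_q$, because $\Phi_\mu(\Lambda,y)=\log\cosh y+(T-\Lambda)/2$. By \eqref{lln}, it is also $\nu_{\mu_*}$. Proposition \ref{prop:rigid} now gives $q>0$ and the formula \eqref{formula} for $p$, after which $\beta^2=\Lambda/(pq^{p-1})$. The variables $q$, $\Lambda$ and $\pi_1$ are $\cF$-measurable, and they determine $m$. So $\theta$ is $\cF$-measurable.

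We now return to finite $N$. For large $j$, let
\[
\varrho_j:=\inf_{\hat\theta}\ \sup_{N\ge j,\ \theta\in\mathcal K}\e|\hat\theta-\theta|^2,
\]
where $\hat\theta$ ranges over functions of $(X_i^a)_{i,a\le j}$ with values in the convex hull of $\mathcal K$. These functions form a compact convex set, on which the risk is continuous and convex. By the minimax theorem, there is a finitely supported prior on the pairs $(N,\theta)$ whose Bayes risk is at least $\varrho_j-1/j$.

Suppose that $\varrho_j\ge\eta>0$ along a subsequence, and form a limit array from these priors. Since $\theta$ is $\cF$-measurable, $\e[\theta\mid(X_i^a)_{i,a\le k}]$ has mean squared error less than $\eta/2$ for some $k$. By convergence in law, this fixed function has risk less than $\eta/2$ under the $j$-th prior for all large $j$ in the subsequence. This is a contradiction, so $\varrho_j\to0$. Rounding the second coordinate of $\hat\theta$ and applying Markov's inequality completes the proof.
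\end{proof}

The statistician does not need to know which phase the model is in.

\begin{cor}
There is a single estimator of $(\beta,p)$ that is consistent at each point of $\Theta_+$ whenever $n,N\to\infty$, and at each point of $\Theta_-$ whenever $N\to\infty$ and $n/N^{p/2-1}\to\infty$.
\end{cor}

\begin{proof}
Exhaust $\Theta_+$ by increasing compact sets $\mathcal K_j$, and apply Theorem \ref{thm:low} with $\delta=1/j$ to obtain integers $k_1<k_2<\cdots$. Put $n':=\min(n,N)$. If $\max_{a<b\le n'}|R_{ab}|>N^{-1/4}$, use the $j$-th estimator for the largest $j$ with $k_j\le n'$. Otherwise use \eqref{est}. On $\Theta_-$, the second choice is made with probability tending to one, by Proposition \ref{prop:overlap}. On $\Theta_+$, the first one is. Indeed, in a limit array some $R_{ab}$ with $a\ne b$ is almost surely nonzero, since otherwise $\cE$ would hold with $q=0$.
\end{proof}

\begin{remark}
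In the Curie--Weiss model, one sample reveals only a magnetization $m$, which gives one equation for two unknowns. For known $\beta$, Mukherjee \cite{source} asks for which $\beta$ two orders $2\le p<p'$ can have the same $m>0$. This never happens. The stationarity equations $\beta pm^{p-1}=\beta p'm^{p'-1}=\tanh^{-1}m$ give $m=(p/p')^{1/(p'-p)}\le1-1/p'$. The second derivative at $m$ of the function being maximized for order $p'$ is then
\[
(p'-1)\frac{\tanh^{-1}m}{m}-\frac1{1-m^2}>p'-1-\frac{p'^2}{2p'-1}>0,
\]
so $m$ is not a maximizer.
\end{remark}

Our results exclude the critical point. Also, the proof of Theorem \ref{thm:low} uses compactness and gives no bound on $k$.

\medskip
\noindent\textbf{Open Problem:} Find the sample complexity at $\beta=\beta_c(p)$, and the dependence of $k$ on $\delta$ and on $\beta-\beta_c(p)$ in Theorem \ref{thm:low}.

\appendix

\section{Proof of Proposition \ref{prop:overlap}}\label{app:overlap}

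We combine the planting method of \cite{aco} with Talagrand's convexity argument for the lower tail of a partition function \cite{talbook}. Let $Z:=2^{-N}\sum_{\bm x}e^{H(\bm x)-\beta^2N/2}$, and let $\widetilde\p$ have density $Z$ with respect to $\p$. Under $\widetilde\p$, the sample $\bm X^1$ is uniform and
\[
H(\bm x)=\beta H_0(\bm x)+\beta^2N\kappa(\bm x),\qquad \kappa(\bm x):=K_p(\bm x,\bm X^1)/M,
\]
where $H_0$ is independent of $\bm X^1$ and has the law of the Hamiltonian at $\beta=1$. Write $D\approx0$ if, for each $\eta>0$, the event $|D|>\eta$ has exponentially small probability. Fix $\varepsilon\in(0,1)$ with $\bar\beta^2\varepsilon\le1/8$.

\emph{Step 1: $|R_{12}|>\varepsilon$ is exponentially unlikely under both laws.} The function $\log Z$ is $\beta\sqrt N$-Lipschitz in $\bm J$. So $N^{-1}\log Z\approx0$ under $\p$, uniformly in $\beta\le\beta_c(p)$. Under $\widetilde\p$, the conditional law of $\log Z$ given $\bm X^1$ does not depend on $\bm X^1$, and has the same Gaussian concentration. Its mean is $o(N)$, because $\widetilde\p(|\log Z|\le\eta N)\ge e^{-\eta N}/2$ for every $\eta>0$ and large $N$. Hence $N^{-1}\log Z\approx0$ under $\widetilde\p$ too, and the two laws have the same exponentially unlikely events.

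For $\beta\le\varepsilon/2$, the claim follows from $\e[Z^2\langle\one_{|R_{12}|>\varepsilon}\rangle]\le2e^{\beta^2N-\varepsilon^2N/2}$. Let $\varepsilon/2\le\beta\le\bar\beta$, and take $b=\beta\pm\eta\in(0,\beta_c(p))$. Consider
\[
\big\langle e^{(b-\beta)H/\beta-(b^2-\beta^2)N/2}\big\rangle\ \text{ under }\p,\qquad
\big\langle e^{(b-\beta)H_0+(b^2-\beta^2)N(\kappa-1/2)}\big\rangle\ \text{ under }\widetilde\p,
\]
with $\bm X^1$ held fixed. Each is a ratio of partition functions at $b$ and $\beta$, so $N^{-1}$ times its logarithm is $\approx0$. Apply Markov's inequality for both signs and arbitrarily small $\eta$. At the point $\bm X^2$, this gives
\[
\frac{H}{\beta N}-\beta\approx0,\qquad \frac{H_0}{N}+2\beta\kappa-\beta\approx0.
\]
Subtracting, $\beta\kappa(\bm X^2)\approx0$, and so $R_{12}\approx0$ by \eqref{kraw}. All these estimates are uniform in $\beta$.

\emph{Step 2: small overlaps.} Let $W:=Z^2\langle e^{NR_{12}^2/8}\one_{|R_{12}|\le\varepsilon}\rangle$. Since $p\ge3$, we have $\lambda K_p^{12}\le NR_{12}^2/8+C$ when $|R_{12}|\le\varepsilon$. Thus $\e W\le C\e_0e^{NR_{12}^2/4}\le C$.

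Let $\Omega:=\{\langle\one_{|R_{12}|>\varepsilon}\rangle\le1/N\}$. Step 1 gives $\e Z\one_\Omega\to1$, and $\e Z^2\one_\Omega\le2\e W$. By the Paley--Zygmund and Markov inequalities, $\Omega':=\Omega\cap\{Z\ge1/2,\ W\le C'\}$ has probability at least $c$ for a suitable constant $C'$. On $\Omega'$,
\[
|\nabla_{\bm J}\log Z|^2=\lambda\langle K_p^{12}\rangle\le C\big(1+\langle NR_{12}^2\rangle\big)\le C.
\]
Convexity gives $\log Z\ge-\log2-C\operatorname{dist}(\bm J,\Omega')$ everywhere. Gaussian concentration then gives $\p(Z<e^{-t})\le Ce^{-ct^2}$. Finally, for $t\le\sqrt N$,
\[
\p(\sqrt N|R_{12}|>t)\le Ce^{-cN}+\p(Z<e^{-t})+e^{2t-t^2/8}\,\e W\le Ce^{-ct^2}.
\]
For $t>\sqrt N$, the probability is zero.\qed

\section{Proof of Proposition \ref{prop:field}}\label{app:field}

For $k<N$, write $\bm x=(x_1,\dots,x_k,\sigma)$. Split the sets $S$ according to whether $|S\cap[k]|$ is $0$, $1$ or larger:
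\begin{equation}\label{split}
H(\bm x)=H'(\sigma)+\sum_{i\le k}x_iz_i'(\sigma)+H''(\bm x).
\end{equation}
The processes $H',z_1',\dots,z_k',H''$ are independent. With $\widetilde R:=\sigma^1\cdot\sigma^2/N$, the covariances of $H'$ and $z_i'$ are $N\xi(\widetilde R)+o(N)$ and $\xi'(\widetilde R)+o(1)$. Also, $\operatorname{Var}H''\le Ck^2/N$ and $\operatorname{Var}(z_i-z_i')\le Ck/N$.

Let $G^{(i)}$ be the Gibbs measure with site $i$ and its couplings removed. It is independent of $(z_i,z_i')$, and the marginal of $G$ on the other sites has density at most $\cosh z_i$ with respect to it. By the Cauchy--Schwarz inequality,
\begin{equation}\label{coshbound}
\e\langle|z_i|\rangle\le C,\qquad \e\langle|z_i-z_i'|\rangle\le C\sqrt{k/N}.
\end{equation}

Now fix $\varepsilon\in(0,1/2)$ and take $k=\lfloor\varepsilon N\rfloor$. For $|t|\le1$, put $u:=\log\cosh+t\phi$, $\bar\phi:=\int\phi\,d\nu_{\mu_*}$, and
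\[
A(t):=\e\log\Big(2^{-N}\sum_{\bm x}\exp\Big\{H(\bm x)+t\sum_{i\le k}\phi(z_i'(\sigma))\Big\}\Big).
\]
We claim that, with $C$ independent of $\varepsilon$ and $t$,
\begin{equation}\label{claim}
\limsup_{N\to\infty}\frac{A(t)-A(0)}{k}\le t\bar\phi+C(t^2+\varepsilon).
\end{equation}

To prove this, we use Guerra's interpolation \cite{guerra}, in the form given in \cite[Chapters 2--3]{panbook}, and also interpolate inside $u$. Let $\mu$ have finite support containing $0$ and $1$. Let $(v_\alpha)$ be the weights of the associated Ruelle probability cascade, with overlaps $q_{\alpha\alpha'}\in[0,1]$ and $q_{\alpha\alpha}=1$. Take independent Gaussian processes $w_0,w_1,\dots,w_N$, with covariance $\vartheta(q_{\alpha\alpha'})$ for $w_0$ and $\xi'(q_{\alpha\alpha'})$ for the others. For $s\in[0,1]$, define
\begin{align*}
\mathcal H_s(\sigma,\alpha)&:=\sqrt s\big(H'(\sigma)+\sqrt Nw_0(\alpha)\big)+\sqrt{1-s}\sum_{i>k}\sigma_iw_i(\alpha)+\sum_{i\le k}u\big(\sqrt s\,z_i'(\sigma)+\sqrt{1-s}\,w_i(\alpha)\big),\\
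\varphi(s)&:=\e\log\Big(2^{k-N}\sum_{\sigma,\alpha}v_\alpha e^{\mathcal H_s(\sigma,\alpha)}\Big).
\end{align*}
Let $\Phi^u_\mu$ solve \eqref{pde} with terminal value $u$. The cascade identities, and Jensen's inequality for $H''$, give
\[
\varphi(0)=(N-k)\Phi_\mu(0,0)+k\Phi^u_\mu(0,0),\qquad
A(t)\le\varphi(1)-\frac N2\int(\vartheta(1)-\vartheta)\,d\mu+C\varepsilon^2N.
\]

Put $D(r,q):=\xi(r)-\xi(q)-\xi'(q)(r-q)$. Integrate by parts, and use that $u'$ and $u''$ are bounded. The diagonal terms are $\frac N2D(1-\varepsilon,1)+O(k\varepsilon)+o(N)=O(\varepsilon^2N)$. Hence
\[
\varphi'(s)\le N\,\e\Big\langle-\tfrac12D(\widetilde R,q_{\alpha^1\alpha^2})+C\varepsilon\big|\xi'(\widetilde R)-\xi'(q_{\alpha^1\alpha^2})\big|\Big\rangle_s+C\varepsilon^2N+o(N),
\]
where $\langle\cdot\rangle_s$ is the interpolating Gibbs average. Since $0\le\xi''\le\xi''(1)$ on $[0,1]$, we have, for $r\in[-1,1]$ and $q\in[0,1]$,
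\[
D(r,q)\ge\frac{(\xi'(r)-\xi'(q))^2}{2\xi''(1)}-C\max(-r,0).
\]
Negative overlaps are handled by Talagrand's positivity principle, in the form proved in \cite{pan07}. It provides an independent, conditionally centered Gaussian process of variance $o(N)$ with the following property. After any probability measure on the cube is tilted by the exponential of this process, the negative part of the overlap has mean $o(1)$, uniformly in the measure. Add this process to $\mathcal H_s$. This changes $\varphi$ by $o(N)$ and leaves the form of the derivative unchanged. As $\sup_x(-cx^2+C\varepsilon|x|)=O(\varepsilon^2)$, we conclude that $\varphi(1)\le\varphi(0)+C\varepsilon^2N+o(N)$, with $C$ independent of $\mu$. Thus
\[
\limsup_{N\to\infty}\frac{A(t)}N\le\cP(\mu)+\varepsilon\big(\Phi^u_\mu(0,0)-\Phi_\mu(0,0)\big)+C\varepsilon^2.
\]

Let $\psi:=\Phi^u_\mu-\Phi_\mu$. By It\^o's formula, the bounded process $e^{\psi(s,Y_s)}$ has drift $\frac12(1-\zeta)(\partial_y\psi)^2e^\psi\ge0$. Therefore
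\[
\psi(0,0)\le\log\int e^{t\phi}d\nu_\mu\le t\int\phi\,d\nu_\mu+Ct^2.
\]
Let $\mu\to\mu_*$ weakly. Then $\cP(\mu)\to\cP(\mu_*)=\lim A(0)/N$, and $\int\phi\,d\nu_\mu\to\bar\phi$ by \eqref{fk}. This proves \eqref{claim}.

The logarithms defining $A(t)$ and $A(0)$ are $C\sqrt N$-Lipschitz in $\bm J$. So, with probability tending to one,
\[
\Big\langle\exp\Big\{t\sum_{i\le k}\big(\phi(z_i')-\bar\phi\big)\Big\}\Big\rangle\le e^{Ck(t^2+\varepsilon)}.
\]
Take $t=\pm\sqrt\varepsilon$, and use Markov's inequality and \eqref{coshbound}. We get
\[
\limsup_{N\to\infty}\e\Big|\frac1k\sum_{i\le k}\phi(z_i(\bm X^1))-\bar\phi\Big|\le C\sqrt\varepsilon.
\]
By symmetry, this holds for every set of $k$ sites. Averaging over these sets gives the same bound for all $N$ sites. Finally, let $\varepsilon\to0$.\qed

\section{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}

We first extract three numbers from $\nu_\mu$, for an arbitrary $\mu$. In integrals against $\mu(dr)$, write $s=\xi'(r)$. Put $\bar s_\mu:=\int\xi'\,d\mu=T-\int_0^T\zeta$.

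The function $\ell(s,y):=y-\log2+\frac12\int_s^T\zeta$ solves the equation in \eqref{pde}. So $\Psi_\mu:=\Phi_\mu-\ell$ solves a linear backward equation with drift $\frac12\zeta(1+\partial_y\Phi)\in[0,1]$ and terminal value $\log(1+e^{-2y})$. Consequently,
\[
0<\Psi_\mu(s,y)\le\e\log\big(1+e^{-2(y+B_{T-s})}\big)\to0\qquad(y\to\infty).
\]
Since $\int B_s\,d\mu=\int_0^T(1-\zeta)\,dB$, we also have
\[
\e\exp\Big(-\int\ell(s,B_s)\,d\mu\Big)=2\exp\Big(\frac12\int_0^T\big((1-\zeta)^2-\zeta^2\big)\Big)=2e^{\bar s_\mu-T/2}.
\]
Now use \eqref{fk}, the Cameron--Martin formula and dominated convergence. As $t\to\infty$,
\begin{align*}
\int\frac{e^{tz-t^2T/2}}{\cosh z}\,\nu_\mu(dz)&=e^{-t\bar s_\mu}\,\e\exp\Big(-\int\big[\ell(s,B_s)+\Psi_\mu(s,B_s+ts)\big]\,d\mu\Big)\\
&=2\exp\Big((1-t)\bar s_\mu-\frac T2-\mu(\{0\})\Psi_\mu(0,0)+o(1)\Big).
\end{align*}
So $\nu_\mu$ determines $\bar s_\mu$ and $\mu(\{0\})\Psi_\mu(0,0)$. Next, Gaussian integration by parts in \eqref{fk} and the martingale property give
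\[
\int z\tanh z\,\nu_\mu(dz)=T-\int s\,\e\big[\tanh(Y_T)\,\partial_y\Phi(s,Y_s)\big]\,d\mu=T-\int\xi'\,\Gamma_\mu\,d\mu.
\]
So $\nu_\mu$ also determines $\int\xi'\,\Gamma_\mu\,d\mu$.

Now let $\mu=m\delta_0+(1-m)\delta_q$ be as in the proposition. Then $Y_\Lambda\sim\pi_{m,\Lambda}$ and $\partial_y\Phi_\mu(\Lambda,\cdot)=\tanh$, so $\Gamma_\mu(q)=q$. Recall that $\Gamma_{\mu_*}(r)=r$ on the support of $\mu_*$. The equality $\nu_\mu=\nu_{\mu_*}$ therefore gives
\begin{equation}\label{match}
\int r^{p-1}d\mu_*=(1-m)q^{p-1},\qquad \int r^pd\mu_*=(1-m)q^p.
\end{equation}
Since $\mu_*\ne\delta_0$, we have $q>0$ and $m<1$. The remaining identity reads
\[
\mu_*(\{0\})\,\Psi_{\mu_*}(0,0)=m\,\Psi_\mu(0,0).
\]
By \eqref{match}, $\Psi_\mu(0,0)-\Psi_{\mu_*}(0,0)=\cP(\mu)-\cP(\mu_*)\ge0$. Hence $\mu_*(\{0\})\ge m$. H\"older's inequality now gives
\[
(1-m)q^{p-1}=\int r^{p-1}d\mu_*\le\mu_*\big((0,1]\big)^{1/p}\Big(\int r^pd\mu_*\Big)^{1-1/p}\le(1-m)q^{p-1}.
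\]
Equality holds throughout, so $\mu_*(\{0\})=m$ and the rest of $\mu_*$ is a single atom. Thus $\mu_*=\mu$, and $m>0$ because $0$ is in the support of $\mu_*$.

Finally, up to an additive constant, $\cP(m'\delta_0+(1-m')\delta_q)$ equals
\[
\frac1{m'}\log\int\cosh^{m'}d\gamma_\Lambda-\frac{m'}2\vartheta(q).
\]
Its derivative vanishes at the interior minimizer $m'=m$. This says that $m^{-2}\KL(\pi_{m,\Lambda}\|\gamma_\Lambda)=\vartheta(q)/2=(1-1/p)q\Lambda/2$, which is \eqref{formula}.\qed

\section{Proof of Proposition \ref{prop:cavity}}\label{app:cavity}

We follow the argument of \cite[Chapter 1]{panbook}. Use \eqref{split} with $k$ fixed. The process $H''$ is independent of the others and has variance $O(1/N)$. Dropping it therefore changes the joint law of $\bm J$ and finitely many samples by $o(1)$ in total variation. By \eqref{coshbound}, we may also replace $z_i$ by $z_i'$.

Let $\langle\cdot\rangle'$ be the Gibbs average for $H'$. Pass to a further subsequence along which the parameter and the overlap array of this measure converge jointly. The Dovbysh--Sudakov theorem \cite{panbook} states that the off-diagonal entries of a weakly exchangeable positive semidefinite array are the inner products of conditionally i.i.d.\ vectors in a separable Hilbert space. Applied given $\theta$, it yields a random measure $\cG_0$ on the unit ball that generates the limiting overlaps.

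Let $f$ be a bounded continuous function of $\theta$, the overlaps of $r$ samples, and their spins and fields at the sites $i\le k$. Up to $o(1)$, its expectation is
\begin{equation}\label{ratio}
\e\,\frac{\big\langle 2^{-kr}\sum_{(x_i^a)}f\,\exp\big(\sum_{i\le k,\,a\le r}x_i^az_i'(\sigma^a)\big)\big\rangle'}{\big(\langle\prod_{i\le k}\cosh z_i'(\sigma)\rangle'\big)^r}.
\end{equation}
The denominator is at least $1$, and the fields are Gaussian with bounded variance, independently of $H'$. So truncating the fields at $\pm A$ changes \eqref{ratio} by an amount that tends to zero as $A\to\infty$, uniformly in $N$ and $\theta$.

After truncation, the denominator lies in a compact interval, on which we approximate its reciprocal by a polynomial. Express the powers using additional samples, and integrate out the Gaussian fields. Up to $o(1)$, what remains is the expectation of a continuous function of $\theta$ and finitely many overlaps. Hence \eqref{ratio} converges to the same expression with $z_i'(\sigma)$ replaced by
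\[
g_i(h)+\big(T-\xi'(|h|^2)\big)^{1/2}\eta_i,
\]
and with $\langle\cdot\rangle'$ replaced by the average over $h\sim\cG_0$ and independent standard Gaussians $\eta_i$. Indeed, these fields have variance $T$, and covariance $\xi'(h^a\cdot h^b)$ between different samples.

Integrating out the spins and the $\eta_i$ gives the point $h$ the weight
\[
e^{k(T-\xi'(|h|^2))/2}\prod_{i\le k}\cosh g_i(h).
\]
The proposition follows on taking $\cG(dh)\propto e^{-k\xi'(|h|^2)/2}\,\cG_0(dh)$.\qed

\begin{thebibliography}{99}

\bibitem{aco} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, \emph{FOCS} (2008).

\bibitem{al} P. M. Aronow and P. Lopatto, Overlap structure of mixed even $p$-spin models, arXiv:2609.17442 (2026).

\bibitem{ac1} A. Auffinger and W.-K. Chen, On properties of Parisi measures, \emph{Probab. Theory Related Fields} 161 (2015).

\bibitem{ac2} A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, \emph{Comm. Math. Phys.} 335 (2015).

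\bibitem{aj} A. Auffinger and A. Jagannath, On spin distributions for generic $p$-spin models, \emph{J. Stat. Phys.} 174 (2019).

\bibitem{bm} B. B. Bhattacharya and Sumit Mukherjee, Inference in Ising models, \emph{Bernoulli} 24 (2018).

\bibitem{ck} G. Chandrasekaran and A. Klivans, Learning the Sherrington--Kirkpatrick model even at low temperature, \emph{STOC} (2025).

\bibitem{chatterjee} S. Chatterjee, Estimation in spin glasses: a first step, \emph{Ann. Statist.} 35 (2007).

\bibitem{chen} W.-K. Chen, Phase transition in the spiked random tensor with Rademacher prior, \emph{Ann. Statist.} 47 (2019).

\bibitem{csw} W.-K. Chen, A. Sen and Q. Wu, Joint parameter estimations for spin glasses, arXiv:2406.10760 (2024).

\bibitem{derrida} B. Derrida, Random-energy model: an exactly solvable model of disordered systems, \emph{Phys. Rev. B} 24 (1981).

\bibitem{gaitonde} J. Gaitonde and E. Mossel, A unified approach to learning Ising models: beyond independence and bounded width, \emph{STOC} (2024).

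\bibitem{gardner} E. Gardner, Spin glasses with $p$-spin interactions, \emph{Nuclear Phys. B} 257 (1985).

\bibitem{gm} P. Ghosal and Sumit Mukherjee, Joint estimation of parameters in Ising model, \emph{Ann. Statist.} 48 (2020).

\bibitem{guerra} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003).

\bibitem{hall} P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators, \emph{J. Multivariate Anal.} 14 (1984).

\bibitem{jt} A. Jagannath and I. Tobasco, A dynamic programming approach to the Parisi functional, \emph{Proc. Amer. Math. Soc.} 144 (2016).

\bibitem{source} Somabha Mukherjee, Interaction order estimation in tensor Curie--Weiss models, arXiv preprint (October 2024).

\bibitem{msb} Somabha Mukherjee, J. Son and B. B. Bhattacharya, Estimation in tensor Ising models, \emph{Inf. Inference} 11 (2022).

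\bibitem{msw} Sumit Mukherjee, A. Sen and Q. Wu, Joint parameters estimation in cubic tensor model, arXiv:2607.29619 (2026).

\bibitem{pan07} D. Panchenko, A note on Talagrand's positivity principle, \emph{Electron. Commun. Probab.} 12 (2007).

\bibitem{panbook} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.

\bibitem{pan14} D. Panchenko, The Parisi formula for mixed $p$-spin models, \emph{Ann. Probab.} 42 (2014).

\bibitem{sz} A. Schmidhuber and A. Zlokapa, Polynomial-time classical algorithms for mean-field models up to the glass transition, arXiv:2610.06807 (2026).

\bibitem{sd} H.-J. Sommers and W. Dupont, Distribution of frozen fields in the mean-field theory of spin glasses, \emph{J. Phys. C} 17 (1984).

\bibitem{tal00} M. Talagrand, Rigorous low-temperature results for the mean field $p$-spins interaction model, \emph{Probab. Theory Related Fields} 117 (2000).

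\bibitem{tal06} M. Talagrand, The Parisi formula, \emph{Ann. of Math.} 163 (2006).

\bibitem{talbook} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Volumes I and II, Springer, 2011.

\end{thebibliography}

\end{document}
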